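\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\EN}{\mathcal E}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\vuo}{\mathbin{\square}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
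\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\numberwithin{equation}{section}

\title{A Stochastic Preconditioning Algorithm for Linear Systems and
Saddle Point Problems in Arbitrary Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the condition number of a linear operator controls the number
of matrix-vector products needed to solve a linear system, whatever the
norms in which it is measured. Let $K$ have condition number $\kappa$
between two arbitrary norms on $\RR^d$. From $O(\kappa\log^6d)$ products
with $K$ and $K^*$, our stochastic algorithm computes two Euclidean norms
for which the condition number is at most $2\kappa$. The factor $2$ can be
replaced by any constant larger than $1$. Hence $Kx=b$ is solved to accuracy
$\varepsilon$ with $O(\kappa\log^6d+\kappa\log(1/\varepsilon))$ products,
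where the second term is necessary already in Euclidean spaces. A
deterministic construction of such norms needs $\Omega(\sqrt d)$ products.
As an application, we obtain linear convergence for smooth composite saddle
point problems in arbitrary norms under an inf-sup condition, without strong
convexity.
\end{abstract}

\section{Introduction}

Primal-dual splitting methods are attractive because they use a linear
operator only through products with it and with its adjoint. Nguyen and V\~u
\cite{NV} analyzed such a method for the saddle function
\begin{equation}\label{e:G}
G(x,v)=h(x)+f(x)+\pair{Kx}{v}-g^*(v)-\ell(v)
\end{equation}
on $\XX\times\YY^*$, where $\XX$ and $\YY$ carry arbitrary norms. Their
linear rate requires $f$ and $g^*$ to be strongly convex relative to Bregman
functions that are themselves strongly convex for these norms. They end by
recalling that, for Euclidean norms, a rank condition on $K$ can replace
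part of the strong convexity \cite{Du19}. We ask whether good conditioning
of $K$ gives fast linear convergence in every normed space. The difficulty
is already present when $h=f=0$, $\ell=0$ and $g$ is the indicator function
of a point $b$, which is the following problem.

\begin{problem}\label{prob:1}
Let $d\geq2$, $\XX=(\RR^d,\|\cdot\|_\XX)$, $\YY=(\RR^d,\|\cdot\|_\YY)$ and
$\kappa\geq1$. Let $K\colon\XX\to\YY$ be a linear operator such that
\begin{equation}\label{e:cond}
(\forall x\in\XX)\quad \kappa^{-1}\|x\|_\XX\leq\|Kx\|_\YY\leq\|x\|_\XX .
\end{equation}
The two norms, $\kappa$, $b\in\YY$ and $\varepsilon\in(0,1)$ are given. The
operator is accessible only through \emph{products} $x\mapsto Kx$ and
$v\mapsto K^*v$. Using as few products as possible, find $x$ such that
$\|Kx-b\|_\YY\leq\varepsilon\|b\|_\YY$.
\end{problem}

As usual in matrix-vector complexity \cite{Nem92,DEM,KOS}, arithmetic is
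exact and only products are counted. With $d$ products one can read the
whole matrix, so the case of interest is $\kappa\ll d$.

For Euclidean norms the answer is known. Conjugate gradients on the normal
equations use $O(\kappa\log(1/\varepsilon))$ products \cite{Green}. In high
dimension this is optimal, for deterministic \cite{Nem92} and for randomized
algorithms \cite{DEM,Shamir}. Bounds of this kind are the reason why
well-posedness in a Hilbert space leads to mesh-independent solvers for
saddle point systems \cite{MW}.

For other norms, the available methods rely on special geometry. The
Landweber method of \cite{SLS} needs a smooth and uniformly convex space.
Condition numbers in general norms are used in \cite{She17a}, together with
base solvers designed for particular norms. For $\ell_\infty$, area
convexity gives a bound linear in $\kappa$ if one can also multiply by the
entrywise absolute value of $K$ \cite{She17b,JT}. The Bregman framework of
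\cite{NV} meets a structural obstacle. Suppose that $\XX$ and $\YY^*$ carry
$1$-strongly convex functions with oscillation at most $\omega$ on the unit
balls. Then $\XX$ has cotype $2$ and $\YY$ has type $2$, with constants
$O(\sqrt\omega)$. By \eqref{e:cond} and Kwapie\'n's theorem \cite{Kwa},
$\XX$ is Euclidean up to a factor $O(\kappa\omega)$. Finally, replacing the
norms by their John ellipsoids only guarantees the condition number
$d\kappa$. We know of no earlier bound for general norms that is
polylogarithmic in $d$, even for $\kappa=2$.

We give an algorithm with three properties: (i) it makes no assumption on
the norms; (ii) from $O(\kappa\log^6d)$ products it returns explicit
matrices $R$ and $S$ such that $S^{-1}KR$ has Euclidean condition number at
most $2\kappa$ (Theorem \ref{t:1}); (iii) it then solves Problem
\ref{prob:1} at the Euclidean rate (Theorem \ref{t:2}). The existence of $R$
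and $S$ is trivial, since one can take $R=I$ and $S=K$. The point is that
they can be found from a vanishing fraction of the $d^2$ numbers that define
$K$. The idea is to sample a Gaussian vector from the extreme singular
directions and to evaluate at this vector the Hessian of a function built
from the known norm. This turns a single vector into a $d\times d$ matrix,
and we show that this matrix improves the conditioning in expectation.

Section 2 introduces this function and the assumption under which the
algorithm is run. Section 3 contains the algorithm, its analysis, a lower
bound for deterministic methods and the application to \eqref{e:G}.

\medskip
\noindent{\bf Notations.} We write $|\cdot|$ for the standard Euclidean norm
and for the spectral norm, $A^*$ for the transpose, and
$\cond A=|A|\,|A^{-1}|$. The singular values of $A$ are $s_i(A)$ and its
trace norm is $\|A\|_{\rm tr}$. The conjugate of a function $F$ is $F^*$,
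and $F_1\vuo F_2\colon x\mapsto\inf_y(F_1(y)+F_2(x-y))$ is the infimal
convolution. Logarithms are natural, and the constants in $O(\cdot)$ are
absolute.

\section{Preliminaries}

\subsection{The logarithm of a squared norm}

Let $P_1,P_2$ be symmetric matrices and $F\colon\RR^d\to\RR$. We write
$P_1\preceq F\preceq P_2$ if $x\mapsto F(x)-\pair{x}{P_1x}$ and
$x\mapsto\pair{x}{P_2x}-F(x)$ are convex. In this case $\nabla F$ is
Lipschitz, and $P_1\preceq\frac12\nabla^2F\preceq P_2$ almost everywhere. If
moreover $F$ is even and $F(0)=0$, then
$\pair{x}{P_1x}\leq F(x)\leq\pair{x}{P_2x}$.

\begin{definition}
Let $\QQ$ be the class of functions $\chi$ such that $\chi(ax)=a^2\chi(x)$
for all $a\in\RR$ and $P_1\preceq\chi\preceq P_2$ for some positive definite
$P_1,P_2$. For $\chi\in\QQ$ and $t>0$, set
$M_t\chi=(t\chi)\vuo|\cdot|^2$ and
\begin{equation}\label{e:Log}
\Log\chi\colon x\mapsto\int_0^\infty
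\Big(M_t\chi(x)-\frac{t}{1+t}|x|^2\Big)\frac{dt}{t}.
\end{equation}
For a positive semidefinite matrix $C$, set
$\EN(\chi,C)=\E[\Log\chi(\xi)]$, where $\xi\sim N(0,C)$.
\end{definition}

If $\chi(x)=\pair{x}{Px}$, then $\Log\chi(x)=\pair{x}{(\log P)x}$. A
logarithm of convex functions of this type appears in \cite{RB}. It is also
a real-variable analogue of the derivative of an interpolation scale
\cite{Kal}. We prove the facts that we need.

\begin{lemma}\label{l:log}
Let $\chi,\chi'\in\QQ$. The integrand in \eqref{e:Log} is bounded by $|x|^2$
times an integrable function of $t$, and the following hold.
\begin{enumerate}
\item If $\chi\leq\chi'$, then $\Log\chi\leq\Log\chi'$.
\item $\Log(a\chi)=\Log\chi+(\log a)|\cdot|^2$ for $a>0$, and
$\Log(\chi\circ U)=(\Log\chi)\circ U$ for orthogonal $U$.
\item If $P_1\preceq\chi\preceq P_2$ with $P_1,P_2$ positive definite, then
$\log P_1\preceq\Log\chi\preceq\log P_2$.
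\end{enumerate}
\end{lemma}

\begin{proof}
Apply the duality between strong convexity and smoothness
\cite[Theorem 18.15]{BC} in the inner products given by $P_1$ and $P_2$. For
a finite convex $F$, it shows that $P_1\preceq F\preceq P_2$ is equivalent
to $(4P_2)^{-1}\preceq F^*\preceq(4P_1)^{-1}$. Since
$(M_t\chi)^*=(t\chi)^*+|\cdot|^2/4$, we get
\begin{equation}\label{e:sand}
tP_1(I+tP_1)^{-1}\preceq M_t\chi\preceq tP_2(I+tP_2)^{-1}.
\end{equation}
These bounds also hold pointwise, which gives the integrability. Moreover,
\begin{equation}\label{e:scalar}
(\forall a>0)\quad\int_0^\infty
\Big(\frac{ta}{1+ta}-\frac{t}{1+t}\Big)\frac{dt}{t}=\log a .
\end{equation}
Item (i) and the second part of (ii) are clear. The first part of (ii)
follows from $M_t(a\chi)=M_{at}\chi$ and \eqref{e:scalar}. An integral of
convex functions is convex, so (iii) follows from \eqref{e:sand} and
\eqref{e:scalar}.
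\end{proof}

The next lemma is the classical Gaussian interpolation formula.

\begin{lemma}\label{l:interp}
Let $\chi\in\QQ$ satisfy $-\rho I\preceq\Log\chi\preceq\rho I$, and let
$C_0,C_1$ be positive semidefinite. Let $\xi_0\sim N(0,C_0)$,
$\xi_1\sim N(0,C_1)$ and $\theta$, uniform on $(0,1)$, be independent.
\begin{enumerate}
\item If $C_1$ is invertible, then
$H=\frac12\nabla^2\Log\chi(\sqrt\theta\,\xi_1+\sqrt{1-\theta}\,\xi_0)$ exists
almost surely, and
\[
\E\tr\big(H(C_1-C_0)\big)=\EN(\chi,C_1)-\EN(\chi,C_0).
\]
\item $|\EN(\chi,C_1)-\EN(\chi,C_0)|\leq\rho\|C_1-C_0\|_{\rm tr}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $z_\tau=\sqrt\tau\,\xi_1+\sqrt{1-\tau}\,\xi_0$. If $F$ is smooth with
bounded Hessian, Gaussian integration by parts gives
$\frac{d}{d\tau}\E F(z_\tau)=\frac12\E\tr(\nabla^2F(z_\tau)(C_1-C_0))$.
Integrate over $(0,1)$ and apply this to mollifications of $\Log\chi$. Their
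Hessians are uniformly bounded and converge almost everywhere, and $z_\tau$
has a density. This proves (i). For (ii), apply (i) to $C_0+aI$ and $C_1+aI$
and let $a\downarrow0$.
\end{proof}

\subsection{Assumptions}

The algorithm sees the norms through two functions $\varphi$ and $\psi$.

\begin{assumption}\label{as:1}
Let $\delta\in(0,1/10]$, $\bar\kappa\geq1$ and
$\Lambda=\log(4d\bar\kappa/\delta)$. The functions $\varphi,\psi\in\QQ$
satisfy the following.
\begin{enumerate}
\item[(A0)] $e^{-\Lambda}I\preceq\varphi\preceq e^{\Lambda}I$ and
$e^{-\Lambda}I\preceq\psi\preceq e^{\Lambda}I$.
\item[(A1)] $\bar\kappa^{-2}\varphi\leq\psi\circ K\leq\varphi$.
\end{enumerate}
\end{assumption}

Condition (A0) allows curvature polynomial in $d$, and only its logarithm
$\Lambda$ will enter the bounds. For this reason the assumption excludes no
norm.

\begin{lemma}\label{l:smooth}
In Problem \ref{prob:1}, after changes of coordinates in $\XX$ and $\YY$
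that depend only on the norms, Assumption \ref{as:1} holds for every
$\delta\in(0,1/10]$, with $\bar\kappa=(1+\delta)^2\kappa$ and with functions
$\varphi,\psi$ that do not depend on $K$.
\end{lemma}

\begin{proof}
By John's theorem, we can choose coordinates in which each of the two norms
satisfies $|x|\leq\|x\|\leq\sqrt d\,|x|$. For such a norm set
\[
\chi=\Big(\|\cdot\|^2\vuo\frac d\delta|\cdot|^2\Big)+\delta|\cdot|^2 .
\]
Then $\chi\in\QQ$ and $\delta I\preceq\chi\preceq(d/\delta+\delta)I$. Since
$\|y\|^2+\delta^{-1}\|x-y\|^2\geq\|x\|^2/(1+\delta)$, we also have
$\|x\|^2/(1+\delta)\leq\chi(x)\leq(1+\delta)\|x\|^2$. Take
$\varphi=(1+\delta)\chi_\XX$ and $\psi=\chi_\YY/(1+\delta)$, and use
\eqref{e:cond}.
\end{proof}

\section{Main results}

Under Assumption \ref{as:1}, set
\begin{equation}\label{e:par}
q=\Big\lceil\frac{10\Lambda}{\delta}\Big\rceil,\quad
\eta=e^{-2q\delta},\quad
\gamma=\frac{\delta}{600q\Lambda^2},\quad
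\sigma_+=e^{2\delta},\quad
\sigma_-=\frac{e^{-2\delta}}{\bar\kappa}.
\end{equation}
Note that $\Lambda\geq4$, $100\Lambda\leq q\leq11\Lambda/\delta$ and
$\eta\leq e^{-20\Lambda}$. Our aim is to bring all singular values into
$(\sigma_-,\sigma_+)$. Those outside are detected by the weights
\begin{equation}\label{e:c}
c_+(s)=\Big(\frac{s}{\sigma_+}\Big)^{4q}\quad\text{and}\quad
c_-(s)=\Big(\frac{2}{1+s^2/\sigma_-^2}\Big)^{2q}.
\end{equation}
The polynomial $\pi_+(w)=(w/\sigma_+^2)^q$ satisfies $\pi_+(s^2)^2=c_+(s)$.
Let $\pi_-$ be a real polynomial of degree at most
$m=\lceil12\bar\kappa q\rceil$ such that
\begin{equation}\label{e:poly}
(\forall s\in[0,3])\quad|\pi_-(s^2)^2-c_-(s)|\leq\eta .
\end{equation}
It is constructed in Lemma \ref{l:poly}.

\begin{algorithm}\label{alg}
Set $R_0=e^{-\Lambda/2}I$ and $S_0=e^{\Lambda/2}I$.\\
{\bf Iterate:} for $k=0,1,2,\ldots$, write $A_k=S_k^{-1}KR_k$. Draw
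independently $\theta$ uniform on $(0,1)$ and
$\xi_+,\xi_-,\xi'_+,\xi'_-\sim N(0,I)$, and compute
\[
\begin{cases}
x_k=\sqrt\theta\,\pi_+(A_k^*A_k)\xi_+ +\sqrt{1-\theta}\,\pi_-(A_k^*A_k)\xi_-\\
y_k=\sqrt\theta\,\pi_+(A_kA_k^*)\xi'_+ +\sqrt{1-\theta}\,\pi_-(A_kA_k^*)\xi'_-\\
H_k=\frac12\nabla^2\big[\Log(\varphi\circ R_k)\big](x_k)\\
H'_k=\frac12\nabla^2\big[\Log(\psi\circ S_k)\big](y_k)\\
R_{k+1}=R_k\exp(-\gamma H_k)\\
S_{k+1}=S_k\exp(-\gamma H'_k).
\end{cases}
\]
\end{algorithm}

\begin{remark}\label{r:alg}\
\begin{enumerate}
\item The matrix $A_k$ is never formed. Only the first two lines involve
$K$, and they take at most $4(q+m)$ products. Since $\pi_+(A_k^*A_k)$ and
$\pi_+(A_kA_k^*)$ are invertible, the Hessians exist almost surely.
\item Random products are used to compute diagonal scalings in \cite{DB},
and updates by matrix exponentials are standard in operator scaling
\cite{AZ}. Those methods follow derivatives of a potential. Here the
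gradient of the potential consists of full matrix functions of $A_k$, which
a few products cannot reveal. The matrices $H_k$ and $H'_k$ do not estimate
this gradient. They are only correlated with it.
\end{enumerate}
\end{remark}

The correlation comes from the following inequality, which is the central
step of the paper. It holds for every $\chi\in\QQ$ and involves no constant
that depends on $\chi$ or $d$.

\begin{lemma}\label{l:key}
Let $\chi\in\QQ$, $\sigma>0$, $D=\diag(s_i)$ with $s_i>0$, and
$C=\diag(c_i)$ with $c_i\geq0$. Suppose that $(s_i-s_j)(c_i-c_j)\geq0$ for
all $i,j$, and that $c_i=0$ whenever $s_i<\sigma$. Then
\begin{equation}\label{e:key}
\EN(\chi\circ D,C)\geq\EN(\chi,C)+2(\log\sigma)\tr C .
\end{equation}
\end{lemma}

\begin{proof}
Write $D=\sigma e^BD_0$, where $B=\diag(b_i)$,
$b_i=\max\{\log(s_i/\sigma),0\}$ and $D_0=\diag(\min\{s_i/\sigma,1\})$. Then
$b_i\geq0$ and $(b_i-b_j)(c_i-c_j)\geq0$. Set $\chi_\tau=\chi\circ e^{\tau B}$
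and fix $t>0$.

\emph{The factor $e^B$.} Let $y=y(x)$ be the minimizer of
$t\chi_\tau(y)+|x-y|^2$, so that $t\nabla\chi_\tau(y)=2(x-y)$. By Danskin's
theorem,
\begin{equation}\label{e:dan}
\frac{\partial}{\partial\tau}M_t\chi_\tau(x)
=t\pair{\nabla\chi_\tau(y)}{By}=2\sum_ib_i\,y_i(x_i-y_i).
\end{equation}
The map $x\mapsto y(x)$ is the proximity operator of an even convex
function. Hence it is odd and $1$-Lipschitz, and it is the gradient of a
convex function. Almost everywhere, its Jacobian $J$ is symmetric and
$0\preceq J\preceq I$. In particular $J^2\preceq J$, so
$J_{ii}\geq\sum_jJ_{ij}^2$.

Let $a>0$, $\xi\sim N(0,C+aI)$ and $y=y(\xi)$. Then $\E y=0$. Gaussian
integration by parts and the Gaussian Poincar\'e inequality
\cite[Theorem 3.20]{BLM} give, respectively,
\[
\E[\xi_iy_i]=(c_i+a)\E J_{ii}\geq(c_i+a)\sum_j\E J_{ij}^2
\quad\text{and}\quad
\E[y_i^2]\leq\sum_j(c_j+a)\E J_{ij}^2 .
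\]
Since $b_i\geq0$ and $J$ is symmetric, it follows that
\[
2\sum_ib_i\E[y_i(\xi_i-y_i)]\geq2\sum_{i,j}b_i(c_i-c_j)\E J_{ij}^2
=\sum_{i,j}(b_i-b_j)(c_i-c_j)\E J_{ij}^2\geq0 .
\]
The derivative \eqref{e:dan} is bounded by $2|B||x|^2$, so we may take its
expectation and integrate over $\tau\in[0,1]$. This yields
$\E M_t\chi_1(\xi)\geq\E M_t\chi(\xi)$. Integrating in $t$ and letting
$a\downarrow0$, we obtain
\begin{equation}\label{e:k1}
\EN(\chi_1,C)\geq\EN(\chi,C).
\end{equation}

\emph{The factor $D_0$.} If $D_0x=x$, then $|D_0|\leq1$ gives
\[
M_t(\chi_1\circ D_0)(x)\geq\min_y\big(t\chi_1(D_0y)+|x-D_0y|^2\big)
=M_t\chi_1(x).
\]
A vector $\xi\sim N(0,C)$ satisfies $D_0\xi=\xi$ almost surely. Hence
\begin{equation}\label{e:k2}
\EN(\chi_1\circ D_0,C)\geq\EN(\chi_1,C).
\end{equation}
Finally, $\chi\circ D=\sigma^2\,\chi_1\circ D_0$. Thus \eqref{e:key} follows
from \eqref{e:k1}, \eqref{e:k2} and Lemma \ref{l:log}(ii).
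\end{proof}

We next show that the matrices $R_k$ and $S_k$ cannot degenerate, however
long the algorithm runs.

\begin{lemma}\label{l:dist}
Suppose that Assumption \ref{as:1} holds. Then $|A_0|\leq1$ and, almost
surely, the following hold for every $k$.
\begin{enumerate}
\item The singular values of $R_k$ and $S_k$ lie in
$[e^{-\Lambda},e^\Lambda]$.
\item $-3\Lambda I\preceq\Log(\varphi\circ R_k)\preceq3\Lambda I$, and the
same is true of $\psi\circ S_k$. In particular, $|H_k|,|H'_k|\leq3\Lambda$.
\item The singular values of $A_k$ are at least $e^{-3\Lambda}/\bar\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat $R_k$; the argument for $S_k$ is identical. Item (i) holds for
$k=0$. Suppose that it holds for $k$, and set $P=R_k^*R_k$, so that
$|\log P|\leq2\Lambda$. By (A0),
$e^{-\Lambda}P\preceq\varphi\circ R_k\preceq e^\Lambda P$. Lemma
\ref{l:log}(iii) gives (ii), and also $|H_k-\log P|\leq\Lambda$.

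The matrix $Z(\tau)=P^\tau e^{-\tau H_k}$ satisfies
$\dot Z=P^\tau(\log P-H_k)P^{-\tau}Z$. For $\tau\in[0,\gamma]$, the
coefficient has norm at most $\Lambda e^{4\Lambda\gamma}\leq2\Lambda$. By
Gronwall's lemma, $|Z(\gamma)^{\pm1}|\leq e^{2\gamma\Lambda}$. Now
$R_{k+1}=R_kP^{-\gamma}Z(\gamma)$, and the singular values of
$R_kP^{-\gamma}$ are $s_i(R_k)^{1-2\gamma}$. Therefore
\[
|\log s_i(R_{k+1})|\leq(1-2\gamma)\Lambda+2\gamma\Lambda=\Lambda,
\]
which completes the induction. By (A0) and (A1), the singular values of $K$
lie in $[e^{-\Lambda}/\bar\kappa,e^\Lambda]$. This gives (iii) and
$|A_0|\leq1$.
\end{proof}

\begin{lemma}\label{l:poly}
There is a real polynomial $\pi_-$ of degree at most $m$ that satisfies
\eqref{e:poly}.
\end{lemma}

\begin{proof}
We use Bernstein's theorem \cite[Theorem 8.2]{Tre}: if a function is
analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and
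semi-major axis $\cosh\alpha$, then its Chebyshev truncation of degree $m$
has error at most $2Me^{-m\alpha}/(e^\alpha-1)$ on $[-1,1]$.

Apply it to $u(w)=2^q(1+w/\sigma_-^2)^{-q}$ in the variable $z=2w/9-1$, with
$\alpha=\sigma_-/3$. Since $\cosh\alpha-1\leq\alpha^2$, we have
$\operatorname{Re}w\geq-\sigma_-^2/2$ in the ellipse, so we can take
$M=4^q$. As $m\alpha\geq3q$, the truncation $\pi_-$ satisfies
$|\pi_--u|\leq8\bar\kappa4^qe^{-3q}\leq1$ on $[0,9]$. On this interval
$0\leq u\leq2^q$. Using $24\bar\kappa\leq e^\Lambda\leq e^{q/100}$, we get
$|\pi_-^2-u^2|\leq24\bar\kappa8^qe^{-3q}\leq e^{-q/5}\leq\eta$.
\end{proof}

\begin{lemma}\label{l:taylor}
Let $c\colon(0,\infty)\to(0,\infty)$ be smooth with $|sc'(s)|\leq ac(s)$,
where $a\geq1$. Let $F$ satisfy $sF'(s)=c(s)$. Let $A=U\diag(s_i)V^*$ be a
singular value decomposition of an invertible matrix, and let $H,H'$ be
symmetric with $|H|,|H'|\leq\rho$. Set $A(\tau)=e^{\tau H'}Ae^{-\tau H}$,
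$w(\tau)=\sum_iF(s_i(A(\tau)))$ and $C=\diag(c(s_i))$. Then, for $\tau\geq0$,
\[
\big|w(\tau)-w(0)+\tau\tr\big((V^*HV-U^*H'U)C\big)\big|
\leq8a\rho^2\tau^2e^{2a\rho\tau}\tr C .
\]
\end{lemma}

\begin{proof}
We may assume that $U=V=I$. Write $c_i=c(s_i)$ and
$n_{ij}=|H_{ij}|+|H'_{ij}|$. Set $W=A(\tau)^*A(\tau)$ and
$\widetilde W=A(\tau)A(\tau)^*$. At $\tau=0$,
\[
\dot W_{ij}=2s_is_jH'_{ij}-(s_i^2+s_j^2)H_{ij},\qquad
\dot{\widetilde W}_{ij}=(s_i^2+s_j^2)H'_{ij}-2s_is_jH_{ij}.
\]
Both are at most $(s_i^2+s_j^2)n_{ij}$ in absolute value. Since
$w=\tr F(W^{1/2})$, we have $\dot w(0)=\sum_ic_i(H'_{ii}-H_{ii})$. The same
computation applies at every $\tau$, so
\[
\dot w(\tau)=\tr\big(H'c(\widetilde W^{1/2})\big)-\tr\big(Hc(W^{1/2})\big).
\]
By the Daleckii--Krein formula \cite[Theorem V.3.3]{Bha}, the derivative of
$c(W^{1/2})$ at $0$ has entries $\dot W_{ij}(c_i-c_j)/(s_i^2-s_j^2)$, and
similarly for $\widetilde W$. The quotient is extended by continuity when
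$s_i=s_j$. With $r=|\log(s_i/s_j)|$,
\[
|c_i-c_j|\frac{s_i^2+s_j^2}{|s_i^2-s_j^2|}=|c_i-c_j|\coth r
\leq(c_i+c_j)\min\{1,ar\}\Big(1+\frac1r\Big)\leq2a(c_i+c_j).
\]
Since $\sum_jn_{ij}^2\leq4\rho^2$, we obtain
$|\ddot w(0)|\leq2a\sum_{i,j}(c_i+c_j)n_{ij}^2\leq16a\rho^2\tr C$. At time
$\tau$, the singular values have changed by a factor at most
$e^{2\rho\tau}$, and the numbers $c_i$ by a factor at most $e^{2a\rho\tau}$.
Hence $|\ddot w(\tau)|\leq16a\rho^2e^{2a\rho\tau}\tr C$, and Taylor's formula
gives the claim.
\end{proof}

We measure progress by the potential
\begin{equation}\label{e:Phi}
\Phi_k=\sum_i(F_++F_-)(s_i(A_k)),\quad
F_+(s)=\int_0^sc_+(r)\frac{dr}{r},\quad
F_-(s)=\int_s^\infty c_-(r)\frac{dr}{r},
\end{equation}
and we set $\Theta_k=\sum_i(c_++c_-)(s_i(A_k))$. Note that $F_+=c_+/(4q)$
and $c_-(\sigma_-)=1$. Moreover, $-sc_-'(s)/c_-(s)$ lies in $[0,4q]$, and it
is at least $2q$ for $s\geq\sigma_-$. Hence $F_-(s)\leq c_-(s)/(2q)$ for
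$s\geq\sigma_-$, and
\[
\frac1{4q}\leq F_-(s)\leq\Big(\log\frac{\sigma_-}{s}+\frac1{2q}\Big)c_-(s)
\quad\text{for }s\leq\sigma_-.
\]
Together with Lemma \ref{l:dist}(iii), this shows that
\begin{equation}\label{e:facts}
\Phi_k\leq4\Lambda\Theta_k
\qquad\text{and}\qquad
4q\Phi_k<1\;\Rightarrow\;\cond A_k\leq e^{4\delta}\bar\kappa .
\end{equation}

\begin{lemma}\label{l:step}
Suppose that Assumption \ref{as:1} holds. Set
$\lambda=\gamma\delta/(4\Lambda)$ and $\zeta=100\Lambda^2d\eta/\delta$. Let
$\E_k$ be the conditional expectation given the iterations $0,\ldots,k-1$.
On the event $|A_k|\leq3$,
\[
\E_k\Phi_{k+1}\leq(1-\lambda)\Phi_k+\lambda\zeta .
\]
\end{lemma}

\begin{proof}
Let $A_k=UDV^*$ be a singular value decomposition, with $D=\diag(s_i)$. Set
$C_\pm=\diag(c_\pm(s_i))$ and $\Delta=V^*H_kV-U^*H'_kU$. We have
$A_{k+1}=e^{\gamma H'_k}A_ke^{-\gamma H_k}$. Apply Lemma \ref{l:taylor} to
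$F_+$ and to $-F_-$, with $a=4q$, $\rho=3\Lambda$ and $\tau=\gamma$. Since
$8a\rho^2\gamma e^{2a\rho\gamma}\leq576q\Lambda^2\gamma\leq\delta$, we get
\begin{equation}\label{e:s1}
\Phi_{k+1}\leq\Phi_k-\gamma\tr\big(\Delta(C_+-C_-)\big)+\gamma\delta\Theta_k .
\end{equation}

Set $\hat\varphi=\varphi\circ R_kV$, $\hat\psi=\psi\circ S_kU$ and
$\Psi(C)=\EN(\hat\varphi,C)-\EN(\hat\psi,C)$. Let
$\widetilde C_-=\diag(\pi_-(s_i^2)^2)$. Given the past and $\theta$, both
$V^*x_k$ and $U^*y_k$ have law $N(0,\theta C_++(1-\theta)\widetilde C_-)$.
By Lemmas \ref{l:log}(ii) and \ref{l:interp}(i),
\begin{equation}\label{e:s2}
\E_k\tr\big(\Delta(C_+-\widetilde C_-)\big)=\Psi(C_+)-\Psi(\widetilde C_-).
\end{equation}

Let $C_+^\circ$ be obtained from $C_+$ by setting to zero the entries with
$s_i<e^\delta$. Let $C_-^\circ$ be obtained from $C_-$ by setting to zero
the entries with $(\bar\kappa s_i)^{-1}<e^\delta$. Condition (A1) reads
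\[
\hat\varphi\geq\hat\psi\circ D\quad\text{and}\quad
\hat\psi\geq\hat\varphi\circ(\bar\kappa D)^{-1}.
\]
The weight $c_+$ increases and $c_-$ decreases. Hence Lemma \ref{l:key}
applies, with $\sigma=e^\delta$, to the triples $(\hat\psi,D,C_+^\circ)$ and
$(\hat\varphi,(\bar\kappa D)^{-1},C_-^\circ)$. With Lemma \ref{l:log}(i), it
yields
\begin{equation}\label{e:s3}
\Psi(C_+^\circ)\geq2\delta\tr C_+^\circ\quad\text{and}\quad
-\Psi(C_-^\circ)\geq2\delta\tr C_-^\circ .
\end{equation}

It remains to bound the approximation errors. Every entry set to zero was at
most $\eta$, by \eqref{e:c} and $(1+e^{2\delta})/2\geq e^\delta$. In view of
\eqref{e:poly}, the matrices $C_+-C_+^\circ$, $C_--C_-^\circ$ and
$C_--\widetilde C_-$ have trace norm at most $d\eta$. By Lemmas
\ref{l:dist}(ii) and \ref{l:interp}(ii), $|\Delta|\leq6\Lambda$ and $\Psi$
is $6\Lambda$-Lipschitz for the trace norm. Thus \eqref{e:s2} and
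\eqref{e:s3} give
\[
\E_k\tr\big(\Delta(C_+-C_-)\big)
\geq\Psi(C_+^\circ)-\Psi(C_-^\circ)-24\Lambda d\eta
\geq2\delta\Theta_k-25\Lambda d\eta .
\]
Insert this into \eqref{e:s1} and use $\Theta_k\geq\Phi_k/(4\Lambda)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:1}
Consider Problem \ref{prob:1}, with arbitrary norms, and let
$\delta\in(0,1/10]$. There is a randomized algorithm that uses
\begin{equation}\label{e:count}
O\big(\kappa\,\delta^{-5}\log^6(d/\delta)\big)
\end{equation}
products and returns invertible matrices $R$ and $S$ such that, with
probability at least $1-d^{-10}$,
\[
\cond(S^{-1}KR)\leq e^{6\delta}\kappa .
\]
For $\delta=1/10$, it reaches the condition number $2\kappa$ with
$O(\kappa\log^6d)$ products.
\end{theorem}

\begin{proof}
If $\kappa\geq d$, read $K$ with $d$ products and return $R=I$, $S=K$.
Suppose that $\kappa<d$, and take $\varphi,\psi,\bar\kappa$ from Lemma
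\ref{l:smooth}. The changes of coordinates are absorbed in $R$ and $S$ at
the end. We have $\bar\kappa\leq e^{2\delta}\kappa$ and
$\Lambda=O(\log(d/\delta))$. Run Algorithm \ref{alg} for
\[
N=\lceil2q/\lambda\rceil=O(\Lambda^5\delta^{-4})
\]
iterations and return $R_N$ and $S_N$. Each iteration takes
$O(\kappa\Lambda/\delta)$ products, which gives \eqref{e:count}.

Let $T$ be the first index $k$ with $|A_k|>3$, and set
$u_k=\E[\Phi_k1_{\{T>k\}}]$. Then $u_0=\Phi_0$, and Lemma \ref{l:step} gives
\[
u_{k+1}+\E[\Phi_{k+1}1_{\{T=k+1\}}]\leq(1-\lambda)u_k+\lambda\zeta .
\]
By iterating this inequality, and by summing it, we obtain
\begin{equation}\label{e:two}
u_N\leq e^{-2q}\Phi_0+\zeta
\quad\text{and}\quad
\E[\Phi_T1_{\{T\leq N\}}]\leq\Phi_0+(2q+1)\zeta .
\end{equation}
Since $|A_0|\leq1$, we have $\Theta_0\leq2d\,4^q$. From \eqref{e:facts},
$d/\delta\leq e^\Lambda/4$ and $q\geq100\Lambda\geq400$, it follows that
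\[
4q\Phi_0\leq32q\Lambda d\,4^q\leq e^{3q/2}
\quad\text{and}\quad
4q\zeta\leq275\Lambda^3e^{-18\Lambda}\leq e^{-14\Lambda}.
\]
On $\{T\leq N\}$ we have $4q\Phi_T\geq c_+(3)\geq e^{3q}$. Markov's
inequality and \eqref{e:two} now give $\PP(T\leq N)\leq e^{-q}$ and
\[
\PP(T>N,\ 4q\Phi_N\geq1)\leq4qu_N\leq e^{-q/2}+e^{-14\Lambda}.
\]
The sum of these probabilities is at most $e^{-10\Lambda}\leq d^{-10}$.
Outside the two events, \eqref{e:facts} gives
$\cond A_N\leq e^{4\delta}\bar\kappa\leq e^{6\delta}\kappa$.
\end{proof}

\begin{theorem}\label{t:2}
For arbitrary norms and every $\delta\in(0,1/10]$, Problem \ref{prob:1} can
be solved with probability at least $1-d^{-10}$ using
\[
e^{6\delta}\kappa\log(1/\varepsilon)
+O\big(\kappa\,\delta^{-5}\log^6(d/\delta)\big)
\]
products. In particular, $O(\kappa\log^6d+\kappa\log(1/\varepsilon))$
products suffice.
\end{theorem}

\begin{proof}
The case $\kappa\geq d$ is trivial. Otherwise, keep the coordinates of the
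preceding proof and suppose that $\cond A_N\leq\kappa'=e^{6\delta}\kappa$.
Apply conjugate gradients to the normal equations of $A_Nw=S_N^{-1}b$,
starting from $0$. After $j$ steps, which take $2j$ products, the Chebyshev
bound \cite[Section 3.1]{Green} gives
\[
|A_Nw_j-S_N^{-1}b|\leq2\Big(\frac{\kappa'-1}{\kappa'+1}\Big)^j|S_N^{-1}b|
\leq2e^{-2j/\kappa'}|S_N^{-1}b| .
\]
Set $x=R_Nw_j$. By Lemma \ref{l:dist}(i) and
$|\cdot|\leq\|\cdot\|_\YY\leq\sqrt d\,|\cdot|$,
\[
\|Kx-b\|_\YY\leq2\sqrt d\,e^{2\Lambda-2j/\kappa'}\|b\|_\YY
\leq e^{3\Lambda-2j/\kappa'}\|b\|_\YY .
\]
Take $j=\lceil\kappa'(\log(1/\varepsilon)+3\Lambda)/2\rceil$.
\end{proof}

\begin{remark} We compare these theorems with earlier results.
\begin{enumerate}
\item For Euclidean norms in sufficiently high dimension, every randomized
algorithm needs $\Omega(\kappa\log(1/\varepsilon))$ products
\cite{DEM,Shamir}. Thus, up to a constant factor and the additive term
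$\kappa\log^6d$, no pair of norms is harder than the Euclidean pair. The
matrices $R$ and $S$ do not depend on $b$ and can be reused.
\item Johnson and Jones \cite{JJ} proved that an operator on $L_p$ becomes
bounded on $L_2$ after a change of density. Algorithms that find good
preconditioners in a prescribed family, such as diagonal matrices, are given
in \cite{JLM}. In both cases the Euclidean norm has a special form. Theorem
\ref{t:1} needs no lattice structure and no prescribed family.
\item For $\ell_\infty$, the logarithmic factors of \cite{She17b,JT} are
smaller than ours. We have not tried to optimize the exponent $6$.
\end{enumerate}
\end{remark}

Randomization cannot be removed from Theorem \ref{t:1}, even for $\kappa=3$
and the $\ell_\infty$ norm.

\begin{proposition}\label{p:det}
Suppose that a deterministic algorithm uses at most $N$ products and returns
$R,S$ with $\cond(S^{-1}KR)\leq c$ whenever
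$\frac12\|x\|_\infty\leq\|Kx\|_\infty\leq\frac32\|x\|_\infty$ for all
$x\in\RR^d$. Then $N+1\geq\sqrt d/(5c^2)$.
\end{proposition}

\begin{proof}
We may assume that $n=\lfloor d/(N+1)\rfloor\geq1$. Run the algorithm on
$K=I$, and scale its output so that $|S^{-1}R|=1$. Then $|R^{-1}S|\leq c$.
Take $n$ disjoint blocks of $N+1$ coordinates. The $i$th block supports a
vector $u_i$ that is orthogonal to all the queries and has
$\|u_i\|_\infty=1$. Let $j$ minimize $|S^{-1}u_j|$. By averaging over signs,
some vector $a=\sum_i\pm u_i$ satisfies $|S^{-1}a|\geq\sqrt n\,|S^{-1}u_j|$.

The operator $K=I+au_j^*/(2\|u_j\|_1)$ is admissible and gives the same
answers as $I$, so it leads to the same $R$ and $S$. The matrix $S^{-1}KR$
agrees with $S^{-1}R$ on a hyperplane. Hence its least singular value is at
most $1$ and its norm is at most $c$. Therefore
\[
|S^{-1}a|\,|R^*u_j|\leq2(c+1)\|u_j\|_1\leq4c\sqrt{N+1}\,|u_j|^2,
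\]
where we used $|u_j|\geq1$. On the other hand,
$|u_j|^2=\pair{R^*u_j}{R^{-1}u_j}\leq c\,|R^*u_j|\,|S^{-1}u_j|$. It follows
that $n\leq16c^4(N+1)$, and so $d<(n+1)(N+1)\leq17c^4(N+1)^2$.
\end{proof}

We return to the saddle function \eqref{e:G}. Now $\XX$ and $\YY$ are
arbitrary normed spaces of dimensions $d$ and $p$, and $K$ may be
rectangular. We equip $\ZZ=\XX\times\YY^*$ with the norm
$(\|x\|^2+\|v\|^2)^{1/2}$ and write $\|\cdot\|_*$ for its dual norm. A
product with $\nabla^2G(z)$ consists of one product with each of $K$, $K^*$,
$\nabla^2(h+f)(x)$ and $\nabla^2(g^*+\ell)(v)$.

\begin{corollary}\label{c:saddle}
Suppose that $h+f$ and $g^*+\ell$ are finite, convex and twice continuously
differentiable. Suppose that $\nabla^2G$ is $\beta$-Lipschitz for the
operator norm from $\ZZ$ to $\ZZ^*$, and that for known constants
$0<\mu\leq L$ the inf-sup condition
\begin{equation}\label{e:infsup}
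(\forall z,w\in\ZZ)\quad\mu\|w\|\leq\|\nabla^2G(z)w\|_*\leq L\|w\|
\end{equation}
holds. Then $G$ has a unique saddle point $z^\star=(x^\star,v^\star)$. Given
$\beta$, $z_0\in\ZZ$ and $\varepsilon\in(0,1)$, set
$r_0=\|\nabla G(z_0)\|_*$ and
$n=\lceil8\beta r_0/\mu^2\rceil+\lceil\log_2(1/\varepsilon)\rceil$. A
randomized algorithm finds $z=(x,v)$ such that
\[
\|z-z^\star\|\leq\frac{\varepsilon r_0}{\mu}
\quad\text{and}\quad
G(x,v^\star)-G(x^\star,v)\leq\frac{\varepsilon^2r_0^2}{\mu}.
\]
It uses at most $n+1$ evaluations of $\nabla G$ and, in expectation,
$O\big(n\frac L\mu\log^6(d+p)\big)$ products with Hessians of $G$.
\end{corollary}

\begin{proof}
By Hadamard's theorem \cite[Theorem 5.3.10]{OR}, a $C^1$ map between spaces
of equal finite dimension is a diffeomorphism if its derivative has a
uniformly bounded inverse. Hence $\nabla G$ has a unique zero $z^\star$, and
$\|z-z^\star\|\leq\|\nabla G(z)\|_*/\mu$. Since $G$ is convex-concave,
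$z^\star$ is its only saddle point, and
\[
G(x,v^\star)-G(x^\star,v)
\leq\pair{\nabla_xG(z)}{x-x^\star}-\pair{\nabla_vG(z)}{v-v^\star}
\leq\|\nabla G(z)\|_*^2/\mu .
\]
It therefore suffices to reach $\|\nabla G(z)\|_*\leq\varepsilon r_0$.

We use the standard damped inexact Newton method. At a point $z$ with
$r=\|\nabla G(z)\|_*>\varepsilon r_0$, apply Theorem \ref{t:2} to
$L^{-1}\nabla^2G(z)\colon\ZZ\to\ZZ^*$ to find $w$ with
$\|\nabla G(z)+\nabla^2G(z)w\|_*\leq r/4$. Check this inequality with one
more product and repeat in case of failure. The expected number of attempts
is at most $2$. By \eqref{e:infsup}, $\|w\|\leq5r/(4\mu)$. Move to $z+tw$,
where $t=\min\{1,\mu^2/(4\beta r)\}$. Then
\[
\|\nabla G(z+tw)\|_*\leq(1-t)r+\frac{tr}4+\frac\beta2t^2\|w\|^2
\leq\Big(1-\frac t2\Big)r .
\]
Each step either halves $r$ or decreases it by at least $\mu^2/(8\beta)$, so
there are at most $n$ steps.
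\end{proof}

\begin{remark} We close with the scope of these results.
\begin{enumerate}
\item The linear rates in \cite{NV} and \cite{Du19} need strong convexity in
both variables and in one variable, respectively. Corollary \ref{c:saddle}
needs it in neither, and it needs no Bregman function of small oscillation.
For quadratic data, a single application of Theorem \ref{t:2} gives the
bound $O\big(\frac L\mu(\log^6(d+p)+\log(1/\varepsilon))\big)$. This is a
counterpart, for all norms, of the Hilbert space theory in \cite{MW}.
\item The results bound the number of products. Between products, Algorithm
\ref{alg} works with dense $d\times d$ matrices and with Moreau envelopes of
the norms. We make no claim about running time.
\item Unlike \cite{NV}, Corollary \ref{c:saddle} does not cover nonsmooth $f$
or $g^*$ and does not exploit finite sums. We do not know whether Theorem
\ref{t:1} extends to rectangular operators that satisfy \eqref{e:cond}. Nor
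do we know whether randomization, or some dependence on $d$, is necessary in
Theorem \ref{t:2}.
\end{enumerate}
\end{remark}

\end{document}
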